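# SHRINKAGE EFFICIENCY BOUNDS WITHOUT THE EFRON–MORRIS CONDITIONS

Claude

*Autonomous unpublished manuscript*

Hansen (2015, *Econometric Theory* 31, 860–879) found the lowest risk attainable at a given $\psi=\|\theta\|^2$ by an orthogonally invariant estimator of a $p$-variate normal mean ($p\ge3$, identity covariance, squared error loss), subject to the Efron–Morris sufficient conditions for minimaxity. We obtain the bound subject to minimaxity alone, both for estimators that only shrink and for those that may also expand. The new bounds have an exact variational form and lie strictly below Hansen's for every $p$ and $\psi$. We evaluate them in two limits. Let $a=(p-2)/\sqrt\psi$. As $a\to0$, uniformly in $p$, the largest reduction in risk is asymptotic to $4a/\sqrt{2\pi}$ under the Efron–Morris conditions and to a strictly larger multiple of $a$ for estimators that only shrink. In general it equals $(2a/\pi)\{\log(1/a)+\frac52\log\log(1/a)+O(1)\}^{1/2}$. As $p\to\infty$, uniformly in $\psi$, the three bounds exceed the oracle risk by the values of three univariate problems, up to $o(1)$.

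## 1. INTRODUCTION

Suppose that $X\sim\mathrm N(\theta,\mathbf I_p)$ is observed, with $p\ge3$, and that $\theta$ is to be estimated under squared error loss. An orthogonally invariant estimator has the form

$$\delta_\phi(X)=\left(1-\frac{\phi(\|X\|^2)}{\|X\|^2}\right)X \tag{1}$$

for a real Borel function $\phi$. Its risk $R_p(\psi,\delta_\phi)$ is a function of $\psi=\|\theta\|^2$, and it is minimax when this risk never exceeds $p$.

Hansen (2015), extending Magnus (2002), asked how small the risk of a minimax estimator can be at a given $\psi$. His main result, Theorem 2, answers the question within the class $\Phi$ of Efron and Morris (1976). This class consists of the functions with $0\le\phi\le2(p-2)$ for which $q^{(p-2)/2}\phi(q)/\{2(p-2)-\phi(q)\}$ is nondecreasing, the value $+\infty$ being allowed. For absolutely continuous $\phi$, these conditions require the unbiased estimate of risk to be at most $p$ at every sample point. Minimaxity requires this only in expectation. Hansen suggested that little is lost by the restriction.

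We remove the restriction and measure what it costs. We treat all minimax estimators with $\phi\ge0$, which is the sign convention in Hansen's definition of (1), and also all minimax estimators with $\phi$ of either sign. Both bounds are strictly below Hansen's at every $(p,\psi)$. When $\psi/p^2$ is large, the first class allows a reduction in risk at least 13% greater than $\Phi$ does, and the second allows one that is greater by an unbounded factor. The largest gap over $\psi$ stays bounded away from zero as $p$ grows.

Minimizing risk at a prior subject to a ceiling on maximum risk is the restricted Bayes problem of Hodges and Lehmann (1952), and the duality in our Theorem 1 is an instance of theirs. Berger (1982) and Marazzi (1985) study multivariate versions. The closest antecedent of our asymptotic results is Bickel (1983). He considers a univariate normal mean with the prior concentrated at a point, examines small and large gains, and compares the optimum with the limited translation rule of Efron and Morris (1971). His problem reappears as one of our high-dimensional limits. Lattice priors for it were proposed by Mallows (1978), and the discreteness of least favorable priors is due to Bickel and Collins (1983). Armstrong, Kline, and Sun (2024) and Koenker and Gu (2026) compute solutions to related univariate problems. To our knowledge, the bound over all minimax estimators on a sphere $\|\theta\|^2=\psi$ has not been evaluated in this literature.

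Our proofs borrow four devices: the identity of Brown (1971) for Bayes risk, the differential inequality of Stein (1956) for the bias, local sign-changing perturbations as in Shao and Strawderman (1994), and the classical extremal property of the Fejér kernel among nonnegative band-limited functions (see Boas and Kac, 1945).

## 2. RISK

Take $\theta=te_1$ with $t\in\mathbb R$, write $X=\theta+Z$, and denote expectation by $\mathrm E_t$. Set

$$r=\sqrt\psi,\qquad a=\frac{p-2}{r},\qquad S=\|X\|,\qquad \xi=\frac{X'Z}{S},\qquad g(s)=\frac{\phi(s^2)}{s},$$

with $a=\infty$ if $\psi=0$. We call $G(t)=p-R_p(t^2,\delta_\phi)$ the *gain*. When the risk is finite, expanding the square gives

$$G(t)=\mathrm E_t\left[2g(S)\xi-g(S)^2\right]=\mathrm E_t\xi^2-\mathrm E_t(g(S)-\xi)^2. \tag{2}$$

Since $|\xi|\le\|Z\|$, a minimax estimator satisfies

$$0\le G(t)\le p,\qquad \mathrm E_tg(S)^2\le4p\qquad\text{for all }t. \tag{3}$$

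If $\phi(s^2)$ is bounded and Lipschitz in $s$, the identity of Stein (1981) gives

$$G(t)=\mathrm E_t\left[2g'(S)+\frac{2(p-1)g(S)}{S}-g(S)^2\right]. \tag{4}$$

Writing $\phi(s^2)=2(p-2)\Omega(s)$, this becomes

$$G(t)=4(p-2)\,\mathrm E_t\left[\frac{\Omega'(S)}{S}+\frac{(p-2)\Omega(S)(1-\Omega(S))}{S^2}\right]. \tag{5}$$

In particular, the James–Stein choice $\phi=p-2$ has gain $(p-2)^2\mathrm E_tS^{-2}\ge(p-2)^2/(t^2+p)$.

We use the following results of Hansen (2015, Theorems 1 and 2 and Lemma 1). Let $f_p(q,\psi)$ be the noncentral chi-square density, and let

$$\phi_p^*(q,\psi)=q-\psi f_{p+2}(q,\psi)/f_p(q,\psi).$$

Then $\bar\xi=\mathrm E_r[\xi\mid S]$ equals $\phi^*_p(S^2,\psi)/S$, and

$$R_p(\psi,\delta_\phi)=R_p^0(\psi)+\mathrm E_r(g(S)-\bar\xi)^2,\qquad R_p^0(\psi)=p-\mathrm E_r\bar\xi^2 .$$

We call $R_p^0$ the *oracle risk*. The ratio $\phi_p^*(q,\psi)/q$ is nondecreasing in $q$ and tends to one. The risk at $\psi$ is minimized over $\Phi$ by $\phi^{**}$, the truncation of $\phi_p^*$ to $[0,2(p-2)]$, so Hansen's bound is

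$$R_p(\psi)=R_p^0(\psi)+\mathrm E_r\,\mathrm{dist}\big(\bar\xi,\,[0,2(p-2)/S]\big)^2. \tag{6}$$

**LEMMA 1.** *For all $p\ge3$ and $\psi\ge0$, $R_p(\psi)-R_p^0(\psi)\le2$.*

**Proof.** Apply Stein's identity to the field $x\,x'(x-\theta)/\|x\|^2$ and then to $x/\|x\|^2$. This gives

$$\mathrm E_r\xi^2=1+(p-1)\mathrm E_r[X'Z/S^2]=1+(p-1)(p-2)\mathrm E_rS^{-2}.$$

The James–Stein estimator belongs to $\Phi$, and $\mathrm E_r\bar\xi^2\le \mathrm E_r\xi^2$. The difference is therefore at most $1+(p-2)\mathrm E_rS^{-2}\le2$. ■

## 3. EFFICIENCY BOUNDS

Define

$$R_p^+(\psi)=\inf\{R_p(\psi,\delta_\phi):\delta_\phi\text{ minimax},\ \phi\ge0\},$$

$$R_p^\pm(\psi)=\inf\{R_p(\psi,\delta_\phi):\delta_\phi\text{ minimax}\}.$$

Then $R_p^0\le R_p^\pm\le R_p^+\le R_p$. Averaging an estimator over the orthogonal group and applying Jensen's inequality shows that $R_p^\pm(\psi)$ is also the lowest average risk on the sphere $\|\theta\|^2=\psi$ among all minimax estimators, invariant or not.

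Let $M(\psi)$ be the set of finitely supported measures $\mu\ge0$ on $[0,\infty)$ with $\mu(\{\psi\})\ge1$. For such a measure put

$$f_\mu(q)=\int f_p(q,\psi')\,\mu(d\psi'),\qquad \phi_\mu(q)=q-\frac{\int\psi'f_{p+2}(q,\psi')\,\mu(d\psi')}{f_\mu(q)}.$$

**THEOREM 1.** *For all $p\ge3$ and $\psi\ge0$,*

$$R_p^\pm(\psi)=p-\inf_{\mu\in M(\psi)}\int_0^\infty\phi_\mu(q)^2q^{-1}f_\mu(q)\,dq,$$

*and the same formula holds for $R_p^+(\psi)$ with $\max(\phi_\mu,0)$ in place of $\phi_\mu$. Each bound is attained by an almost everywhere unique $\phi$. Moreover,*

$$R_p^+(\psi)<R_p(\psi).$$

The theorems of this section are proved in the Appendix.

Our main result evaluates the bounds when $\psi$ is large relative to $p^2$. Let $n$ be the standard normal density and let $*$ denote convolution. Let $\mathcal F$ be the set of nondecreasing functions $F\le1$ of the form $F=\nu*n$, with $\nu$ a nonnegative measure on $\mathbb R$. Define

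$$\kappa=\sup_{F\in\mathcal F}F'(0).$$

**THEOREM 2.** *Let $L=\log(1/a)$. As $a\to0$, uniformly in $p\ge3$,*

$$p-R_p(\psi)=\frac{4a}{\sqrt{2\pi}}\,(1+o(1)), \tag{7}$$

$$p-R_p^+(\psi)=4\kappa a\,(1+o(1)), \tag{8}$$

$$p-R_p^\pm(\psi)=\frac{2a}{\pi}\sqrt{L+\tfrac52\log L+O(1)}. \tag{9}$$

*The constant satisfies $(1+e^{-2})/\sqrt{2\pi}\le\kappa\le e^{-1/2}$.*

Thus the ratio of (8) to (7) tends to a number between 1.135 and 1.521, while the ratio of (9) to (7) grows like $\sqrt{L/(2\pi)}$.

The source of the difference can be described informally. In each case $\phi$ rises from about $0$ to about $2(p-2)$ as $S$ crosses $r$. Within $\Phi$ this rise is essentially monotone, so the peak of the gain can be no narrower than a normal density. Outside $\Phi$, the function may oscillate and the peak can be sharpened. The condition $\phi\ge0$ limits the oscillation and allows only a constant improvement. Without it, the gain can approximate a Fejér kernel whose bandwidth is the square root in (9).

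We turn to high dimensions. Let $W\sim\mathrm N(0,1)$, and for $0<\alpha<\infty$ define

$$\rho^\pm(\alpha)=\inf\Big\{\mathrm E\,d(W)^2:\ \sup_{u\in\mathbb R}\mathrm E\,(d(u+W)-u)^2\le1+\alpha^2\Big\}.$$

Define $\rho^+(\alpha)$ in the same way under the additional constraint $d(y)\le y+\alpha$, and let $\rho(\alpha)=\mathrm E(|W|-\alpha)_+^2$. Set all three equal to $1$ at $\alpha=0$ and to $0$ at $\alpha=\infty$. The function $\rho^\pm$ is the value of the problem of Bickel (1983), and $\rho$ is the risk at zero of the limited translation rule.

**THEOREM 3.** *As $p\to\infty$, uniformly in $\psi\ge0$,*

$$R_p(\psi)=R_p^0(\psi)+\rho(a)+o(1),$$

$$R_p^+(\psi)=R_p^0(\psi)+\rho^+(a)+o(1),$$

$$R_p^\pm(\psi)=R_p^0(\psi)+\rho^\pm(a)+o(1).$$

Every sequence with $p+\psi\to\infty$ has a subsequence to which Theorem 2 or Theorem 3 applies.

## 4. REGRET

Hansen measures the regret of an estimator from $R_p(\psi)$. Measuring it from $R_p^+$ or $R_p^\pm$ adds the gap between the bounds. The following statements about this gap hold in every dimension.

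**COROLLARY 1.** *There are absolute constants $c,C>0$ such that, for all $p\ge3$ and $\psi\ge0$:*

*(i) $0<R_p(\psi)-R_p^+(\psi)\le R_p(\psi)-R_p^\pm(\psi)\le2$, and $\sup_{\psi'}\{R_p(\psi')-R_p^+(\psi')\}\ge c$.*

*(ii) The largest gains satisfy*

$$1<\frac{p-R_p^+(\psi)}{p-R_p(\psi)}\le C,\qquad c\sqrt{\log(e+1/a)}\le\frac{p-R_p^\pm(\psi)}{p-R_p(\psi)}\le C\sqrt{\log(e+1/a)}.$$

*(iii) If $a\le c$, the function $\phi$ attaining $R_p^\pm(\psi)$ is negative on a set of positive measure.*

**Proof.** The first claim in (i) follows from Theorem 1 and Lemma 1. For the second, fix a small $a_1$ and apply (7) and (8) at $\psi'=(p-2)^2/a_1^2$. For $a\le a_1$, part (ii) follows from Theorem 2. For $a>a_1$, the James–Stein gain gives $p-R_p(\psi)\ge1/(a_1^{-2}+3)$, and (ii) follows from (i). Finally, (8) and (9) give $R_p^\pm<R_p^+$ for small $a$, which implies (iii). ■

## 5. CONCLUSION

The Efron–Morris conditions are binding at every dimension and every signal size. For estimators that only shrink, they cost at most a constant factor in the attainable gain. For general minimax estimators the factor is unbounded, although it grows slowly and does so where all gains are small. In high dimensions the absolute cost persists at $\psi$ of order $p^2$.

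At a fixed $(p,\psi)$ our bounds are values of convex programs, and we do not have closed forms for them or for $\kappa$. We have not recomputed Hansen's numerical regret comparisons.

## REFERENCES

Armstrong, T.B., P. Kline, & L. Sun (2024) Adapting to misspecification. arXiv:2305.14265.

Berger, J.O. (1982) Bayesian robustness and the Stein effect. *Journal of the American Statistical Association* 77, 358–368.

Bickel, P.J. (1983) Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 511–528. Academic Press.

Bickel, P.J. & J.R. Collins (1983) Minimizing Fisher information over mixtures of distributions. *Sankhyā A* 45, 1–19.

Boas, R.P. & M. Kac (1945) Inequalities for Fourier transforms of positive functions. *Duke Mathematical Journal* 12, 189–206.

Brown, L.D. (1971) Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics* 42, 855–903.

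Efron, B. & C. Morris (1971) Limiting the risk of Bayes and empirical Bayes estimators, Part I. *Journal of the American Statistical Association* 66, 807–815.

Efron, B. & C. Morris (1976) Families of minimax estimators of the mean of a multivariate normal distribution. *Annals of Statistics* 4, 11–21.

Hansen, B.E. (2015) Shrinkage efficiency bounds. *Econometric Theory* 31, 860–879.

Hodges, J.L. & E.L. Lehmann (1952) The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics* 23, 396–407.

Koenker, R. & J. Gu (2026) Robustifying empirical Bayes. arXiv:2603.00704.

Luenberger, D.G. (1969) *Optimization by Vector Space Methods*. Wiley.

Magnus, J.R. (2002) Estimation of the mean of a univariate normal distribution with known variance. *Econometrics Journal* 5, 225–236.

Mallows, C.L. (1978) Problem 78-4: Minimizing an integral. *SIAM Review* 20, 183.

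Marazzi, A. (1985) On constrained minimization of the Bayes risk for the linear model. *Statistics & Decisions* 3, 277–296.

Shao, P.Y.-S. & W.E. Strawderman (1994) Improving on the James–Stein positive-part estimator. *Annals of Statistics* 22, 1517–1538.

Stein, C. (1956) Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proceedings of the Third Berkeley Symposium* 1, 197–206.

Stein, C. (1981) Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

## APPENDIX

Write $Y=X_1=t+Z_1$ and $V=Z_2^2+\dots+Z_p^2$, so that $S^2=Y^2+V$ and $\xi=(YZ_1+V)/S$. For $\psi>0$ we often use $p\le3ar$ and $r\ge1/a$.

**Proof of Theorem 1.** *The formula.* Let $\Xi\subset[0,\infty)$ be a finite set containing $\psi$. Let $v(\Xi)$ be the supremum of $G(r)$ subject to $G(\sqrt{\psi'})\ge0$ for $\psi'\in\Xi$. In the case of $R_p^+$, impose $\phi\ge0$ throughout.

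This is a concave program with finitely many constraints, and the James–Stein estimator satisfies them strictly. By Lagrange duality (Luenberger, 1969, Sec. 8.6), $v(\Xi)$ is the minimum, over $\mu\in M(\psi)$ supported on $\Xi$, of

$$\sup_\phi\int G(\sqrt{\psi'})\,\mu(d\psi')=\sup_\phi\int_0^\infty(2\phi\phi_\mu-\phi^2)q^{-1}f_\mu\,dq .$$

The pointwise maximizer is $\phi_\mu$, or its positive part. It has finite risk because $|\phi_\mu(q)|\le q+\sqrt{q\max\Xi}$. Hence $v=\inf_\Xi v(\Xi)$ is the infimum in the theorem, and it bounds the gain at $r$ of every minimax estimator in the class.

Now consider the set of $\phi$ that satisfy the constraints on $\Xi$ and have $G(r)\ge v-\varepsilon$. It is nonempty, bounded, and convex in $L^2(q^{-1}f_p(q,\psi)dq)$, and it is closed by Fatou's lemma. These sets are therefore weakly compact, and they have the finite intersection property as $\Xi$ and $\varepsilon>0$ vary. A common point is minimax and has $G(r)=v$. Uniqueness follows from strict convexity of the risk.

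*The strict inequality.* Let $g^{**}$ and $G^{**}$ correspond to $\phi^{**}$. The integrand in (5) is nonnegative and is positive on an interval. Thus the continuous function $G^{**}$ is positive everywhere.

Choose $s_1<s_2<s_3<s_4$ so large that $\phi_p^*(s^2,\psi)>2(p-2)$ for $s\ge s_1$. Let

$$h=\mathbb I_{(s_1,s_2)}-\beta\,\mathbb I_{(s_3,s_4)},$$

with $\beta>0$ so small that $\mathrm E_r[h(S)(\bar\xi-g^{**}(S))]>0$. By (2), the gain $G_\varepsilon$ of $g^{**}+\varepsilon h$ satisfies

$$G_\varepsilon(t)-G^{**}(t)=\varepsilon\,\mathrm E_t\big[2h(S)(\xi-g^{**}(S))-\varepsilon h(S)^2\big]. \tag{A.1}$$

This is positive at $t=r$ for small $\varepsilon$.

Next let $t\to\infty$, with $0<\varepsilon\le1$. We have $\xi=S-tY/S$, and the density of $X$ is proportional to $e^{tY-S^2/2}$. Integrate the bracket in (A.1) against this last function. The region $Y\le s_2$ contributes $O(te^{ts_2})$. In the region $Y>s_2$, the bracket vanishes unless $s_3<S<s_4$, and there it is at least $2\beta ts_2/s_4-C$. This region contributes at least $ce^{ts_3}$ for large $t$. So there is a $t_0$, independent of $\varepsilon$, such that $G_\varepsilon(t)\ge G^{**}(t)>0$ for $t\ge t_0$.

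On $[0,t_0]$, $G^{**}$ is bounded away from zero and (A.1) is $O(\varepsilon)$. For small $\varepsilon$ the perturbed estimator is therefore minimax. It also has $\phi\ge0$, since $\phi^{**}=2(p-2)$ on the perturbed region. ■

The remaining proofs rest on the following approximations.

**LEMMA 2.** *(i) For $t>0$, $\mathrm E_t|S-Y|\le p/(2t)$.*

*(ii) If $r\ge\max(1,48a)$, $t\ge0$, and $x=|t-r|\ge6a$, then*

$$\mathrm P_t(|S-r|\le x/4)\le2e^{-x^2/32},\qquad \mathrm E_t(r/S)^2\ge1/(3+2x^2).$$

*(iii) Suppose that $r\to\infty$, $a\to\alpha\in[0,\infty)$, and $t-r$ is bounded. Then $S-Y\to\alpha/2$, $\xi-Z_1\to\alpha$, and $r/S\to1$ in $L^2$. At $t=r$, also $\bar\xi-Z_1\to\alpha$ in $L^2$.*

**Proof.** Part (i) follows from $S\ge Y$ and $\mathrm E_tS\le\sqrt{t^2+p}$.

For (ii), note that $p\le r^2/16$ and $0\le\mathrm E_tS-t\le\min\{p/(2t),\sqrt p\}$. The minimum is at most $3a\le x/2$ if $t\ge r/2$, and at most $r/4\le x/2$ if $t<r/2$. Hence $|\mathrm E_tS-r|\ge x/2$. Gaussian concentration for the 1-Lipschitz function $S$ gives the first bound. The second follows from $\mathrm E_tS^{-2}\ge1/(t^2+p)$.

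For (iii), we have $Y/r\to1$ and $V/r\to\alpha$ in $L^4$, noting that $p\to\infty$ if $\alpha>0$. The first three limits therefore hold in probability. On $\{Y\ge r/2\}$ we have

$$0\le S-Y\le V/r,\qquad|\xi-Z_1|\le2|Z_1|+2V/r,\qquad r/S\le2,$$

which gives uniform integrability of the squares. The complementary event has probability at most $e^{-r^2/9}$ eventually, while the fourth moments of $S-Y$ and $\xi$ grow at most polynomially in $r$. Also, integrating first over $Y$,

$$\mathrm E_t[(r/S)^2;\,Y<r/2]\le\pi r^2\,n(t-r/2)\,\mathrm E(Z_2^2+Z_3^2)^{-1/2}\to0 .$$

Finally, at $t=r$ we have $\xi-(S-r+\alpha/2)\to0$ in $L^2$. Conditioning on $S$ gives the last claim. ■

In Lemmas 3–5 and the proof of Theorem 2, $a$ is sufficiently small, and all constants are independent of $p$ and $\psi$. Put

$$T^2=L+\tfrac52\log L,\qquad\lambda^2=\frac{T^2}{T^2+1},\qquad\chi(u)=e^{-u^2/(2T^2)},$$

and $\bar\chi(u)=(\chi*n)(u)=\lambda e^{-u^2/(2(T^2+1))}$. Then $e^{T^2}\asymp T^5/a$. Completing the square gives

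$$\chi(x)\,n(u-x)=\bar\chi(u)\,\lambda^{-1}n\big((x-\lambda^2u)/\lambda\big). \tag{A.2}$$

Consequently, for bounded $f$,

$$\big([\chi\cdot f(\cdot/\lambda)]*n\big)(u)=\bar\chi(u)\,(f*n)(\lambda u). \tag{A.3}$$

The next lemma converts a univariate profile into an exactly minimax estimator.

**LEMMA 3.** *Fix $C_0$. Let $\Psi:\mathbb R\to\mathbb R$ have a Lipschitz derivative, and suppose that*

*(a) $\mathrm{dist}(\Psi(u),[0,1])\le\epsilon(u):=C_0a^{-1/2}T^{-3/2}\chi(u)$;*

*(b) $|\Psi'|+|\Psi''|\le a^{-2/3}\chi^{1/2}$ almost everywhere;*

*(c) $\Psi'*n\ge0$.*

*If $a$ is small enough, depending only on $C_0$, there is a minimax estimator (1) with*

$$G(r)\ge4a(1-C_1/T^2)\,(\Psi'*n)(0),$$

*where $C_1$ depends only on $C_0$. If $\Psi\ge0$, it has $\phi\ge0$.*

**Proof.** Let $C_1=32\pi(C_0^2+1)$ and $\eta=C_1/T^2$. Let

$$\Psi_0(u)=\frac12+\frac1{2\pi}\arctan(u/T),$$

so that $\frac14\le\Psi_0\le\frac34$ and $\Psi_0'(u)=T/\{2\pi(T^2+u^2)\}$. With $u=s-r$, take $\phi(s^2)=2(p-2)\Omega(s)$, where

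$$\Omega(s)=(1-\eta)\Psi(u)+\eta\Psi_0(u).$$

By (5), $G(t)=4a\,\mathrm E_tU(S)$ with $U(s)=(r/s)\Omega'+a(r/s)^2\Omega(1-\Omega)$. Concavity of $z(1-z)$ and (a) give

$$\Omega(1-\Omega)\ge3\eta/16-\epsilon-\epsilon^2 .$$

We absorb the error terms as follows.

* We have $(r/s)\Psi'=\Psi'-(r/s)(u/r)\Psi'$, and $|u\Psi'|/r\le a^{1/3}|u|\chi^{1/2}\le\eta\Psi_0'/4$.
* If $s\ge r/2$, then $a(r/s)(\epsilon+\epsilon^2)\le2(C_0^2+1)T^{-3}\chi\le\eta\Psi_0'/4$, since $(1+u^2/T^2)\chi\le2$.
* If $s<r/2$, then $|u|>1/(2a)$, and so $\epsilon+\epsilon^2\le\eta/16$.

It follows that, for all $s>0$,

$$U(s)\ge(1-\eta)\Psi'(s-r)+\frac\eta2\,\frac rs\,\Psi_0'(s-r)+\frac{\eta a}8\Big(\frac rs\Big)^2. \tag{A.4}$$

Let $t\ge0$ and $x=|t-r|$. Suppose first that $x\le T^3$. By (b) and Lemma 2(i),

$$\mathrm E_t\Psi'(S-r)\ge(\Psi'*n)(t-r)-3a^{1/3}.$$

With probability at least $1/2$ we have $|S-r|\le2T^3$. The second term of (A.4) therefore has expectation at least $cT^{-7}\ge3a^{1/3}$. Thus

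$$G(t)\ge4a(1-\eta)(\Psi'*n)(t-r)\ge0,$$

which includes the asserted bound at $t=r$.

Suppose next that $x>T^3$. By (b) and Lemma 2(ii),

$$\mathrm E_tU(S)\ge-3a^{-2/3}e^{-x^2/(64T^2)}+\frac{\eta a}{8(3+2x^2)}.$$

This is nonnegative because $(3+2x^2)e^{-x^2/(64T^2)}\le CT^2e^{-T^4/128}\le a^2$. ■

For the two converse bounds, define

$$A(y)=\mathrm E[g(S)Y/S\mid Y=y],\qquad B(y)=\mathrm E[2g(S)V/S-g(S)^2\mid Y=y].$$

These functions do not depend on $t$. For a minimax estimator, (2) becomes

$$G(t)=\int\big[B(y)\,n(y-t)-2A(y)\,n'(y-t)\big]dy. \tag{A.5}$$

By (3), the corresponding integral of absolute values is bounded uniformly in $t$.

**LEMMA 4.** *Every minimax estimator (1) satisfies $G(r)\le(2a/\pi)(T+C/T)$.*

**Proof.** *Step 1: an integrated bound.* Let

$$w(t)=(t/r)^{p-1}\min\{1,(r/t)^{2(p-2)}\}\,e^{-a^3|t-r|},\qquad t>0.$$

Let $\Pi$ be the spherically symmetric density on $\mathbb R^p$ whose radial density is $w$. It has finite mass because $w(t)\le e^{-a^3|t-r|}$. With $t=\|\theta\|$,

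$$\|\nabla\log\Pi\|\le2a(r/t)\mathbb I(t>r)+a^3\le3a .$$

Since $\int_r^\infty4a^2(r/t)^{p-1}dt=4a$, Minkowski's inequality gives

$$\int\|\nabla\Pi\|^2/\Pi\le\big(2\sqrt a+\sqrt{2a^3}\big)^2\le4a(1+a)^2.$$

Let $m$ be the marginal density of $X$ under $\Pi$, and write $-\nabla m(x)/m(x)=g_0(\|x\|)x/\|x\|$. The vector $\nabla m/m$ is the posterior mean of $\nabla\log\Pi$. Hence $|g_0|\le3a$ and $\int g_0^2m\le4a(1+a)^2$. Also, $g_0(S)$ is the posterior mean of $\xi$. Setting $H(t)=\mathrm E_t(g(S)-g_0(S))^2$, we obtain from (2) that

$$\int_0^\infty(G+H)\,w\,dt=\int g_0^2m\le4a(1+a)^2 .$$

For $|u|\le r/2$ we have $w(r+u)\ge e^{-5a|u|}$, and so $\chi(u)\le e^{13a^2T^2}w(r+u)$. Elsewhere we use $0\le G+H\le10p$ and $p\int_{|u|>r/2}\chi=O(a^2)$. With

$$J=\int\chi(u)G(r+u)\,du,\qquad D=\int\chi(u)H(r+u)\,du,$$

it follows that

$$J+D\le4a+Ca^2. \tag{A.6}$$

*Step 2: comparison with a lattice.* Let $\ell=2\pi/T$ and

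$$\Sigma=\ell\sum_{j\in\mathbb Z}\chi(j\ell)G(r+j\ell).$$

Minimaxity gives $\Sigma\ge\ell G(r)$. By (A.5),

$$\Sigma-J=\int\big[B(r+v)K(v)-2A(r+v)K'(v)\big]dv,$$

where $K(v)=\ell\sum_j\chi(j\ell)n(v-j\ell)-\bar\chi(v)$. Poisson summation and (A.2) give

$$K(v)=\bar\chi(v)\sum_{k\ne0}\exp\big(ikT\lambda^2v-k^2T^2\lambda^2/2\big).$$

Since $T^2\lambda^2\ge T^2-1$,

$$|K|\le Ce^{-T^2/2}\bar\chi,\qquad|K'|\le Ce^{-T^2/2}(T+|v|/T^2)\bar\chi .$$

Let $\Delta(y)=\mathrm E[(g(S)-g_0(S))^2\mid Y=y]$, so that $\int\bar\chi(v)\Delta(r+v)\,dv=D$. Then

$$|A|\le\sqrt\Delta+3a,\qquad|B|\le4\Delta+36a^2+\mathrm E[V^2/S^2\mid Y=\cdot\,].$$

At $y=r+v$, the last term is at most $36a^2$ if $|v|\le r/2$, and it is always at most $p$. Its integral against $\bar\chi$ is therefore $O(a^2T)$. Using Cauchy–Schwarz and $\int(T+|v|/T^2)^2\bar\chi\le CT^3$, we find

$$|\Sigma-J|\le Ce^{-T^2/2}\big(T^{3/2}\sqrt D+aT^2+D\big)\le D+CT^3e^{-T^2}+CaT^2e^{-T^2/2}.$$

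The right side is at most $D+Ca/T^2$. Combining this with (A.6) yields $\ell G(r)\le4a+Ca/T^2$, as required. ■

**LEMMA 5.** *Along any sequence of minimax estimators with $\phi\ge0$ and $a\to0$, $\limsup G(r)/(4a)\le\kappa$.*

**Proof.** Let $b=A*n$, so that $\mathrm E_\theta[g(S)X/S]=b(\|\theta\|)\theta/\|\theta\|$. The function $A$ is odd and is nonnegative on $(0,\infty)$. Hence $b\ge0$ there.

Taking the divergence in $\theta$ gives $\mathrm E_t[g(S)\xi]=b'+(p-1)b/t$. Also $\mathrm E_tg(S)^2\ge b^2$. Thus, as in Stein (1956),

$$0\le G(t)\le2b'(t)+2(p-1)b(t)/t-b(t)^2. \tag{A.7}$$

For $\beta(t)=tb(t)$ this reads $2t\beta'\ge\beta(\beta-2(p-2))$. If $\beta$ ever exceeded $2(p-2)$, it would increase and satisfy $t\beta'\ge c\beta^2$ thereafter. It would then diverge at a finite $t$, which is impossible. So $b(t)\le2(p-2)/t$.

Put $F_a(u)=b(r+u)/(2a)$. By (A.7), for $u\ge-r/2$,

$$0\le F_a(u)\le\frac r{r+u},\qquad F_a'(u)\ge-8a,\qquad G(r)\le4aF_a'(0)+8a^2. \tag{A.8}$$

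Let $\nu_a$ be the nonnegative measure with density $A(r+x)\mathbb I(x>-r)/(2a)$. Then

$$F_a(u)-(\nu_a*n)(u)=(2a)^{-1}\mathrm E_{r+u}[g(S)Y/S;\ Y<0].$$

The derivative in $u$ has the same form with an additional factor $Z_1$. For fixed $u$, both tend to zero by Cauchy–Schwarz, (3), $p\le3ar$, and $1/a\le r$.

Pass to a subsequence along which $G(r)/(4a)$ tends to its upper limit. The measures $n(x)\nu_a(dx)$ have Laplace transforms $e^{u^2/2}(\nu_a*n)(u)$, and by (A.8) these are bounded at each real $u$. A further subsequence therefore converges weakly to a measure $n(x)\nu(dx)$, with convergence of the transforms and their derivatives. By (A.8), $F=\nu*n$ belongs to $\mathcal F$, and the upper limit is at most $F'(0)\le\kappa$. ■

**Proof of Theorem 2.** For (7) and (8), uniformity in $p$ follows by arguing along an arbitrary sequence with $a\to0$.

*Proof of (7).* We have $p-R_p(\psi)=\mathrm E_r[g^{**}(2\bar\xi-g^{**})]$, where $g^{**}$ is $\bar\xi$ truncated to $[0,2ar/S]$. Lemma 2(iii) gives $\bar\xi-Z_1\to0$ and $g^{**}/a-2\,\mathbb I(Z_1>0)\to0$ in $L^2$. Hence $(p-R_p(\psi))/a\to4\mathrm E(Z_1)_+=4/\sqrt{2\pi}$.

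*Proof of (8).* Lemma 5 gives the upper bound on the gain. For the lower bound, take $F=\nu*n\in\mathcal F$. Since $F\le1$, the $\nu$-masses of unit intervals are bounded. Convolving $\nu$ with a narrow, smooth, compactly supported probability density preserves $\mathcal F$ and changes $F'(0)$ arbitrarily little. We may therefore assume that $\nu$ has a density $f\ge0$ with $f$, $f'$, and $f''$ bounded. Set

$$\Psi(x)=\chi(x)f(x/\lambda)+(1-\chi(x))\,\mathbb I(x>0)\ \ge0 .$$

Conditions (a) and (b) of Lemma 3 hold with $C_0=1$ for small $a$. By (A.3),

$$(\Psi'*n)(u)=\lambda\bar\chi(u)F'(\lambda u)+\bar\chi'(u)F(\lambda u)+\big((-\chi')_+*n\big)(u).$$

The last term is at least $(-\bar\chi'(u))_+$ by Jensen's inequality. Since $0\le F\le1$, the last two terms have a nonnegative sum. Thus (c) holds, and $(\Psi'*n)(0)\ge\lambda^2F'(0)$. Lemma 3 gives $\liminf(p-R_p^+(\psi))/(4a)\ge F'(0)$.

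*Bounds on $\kappa$.* For $F\in\mathcal F$,

$$F'(0)=\int x\,n(x)\,\nu(dx)\le\int e^{x-1}n(x)\,\nu(dx)=e^{-1/2}F(1)\le e^{-1/2}.$$

Conversely, let $\nu$ be an atom of mass $e^{1/2}$ at $1$ plus Lebesgue measure on $[2,\infty)$. Then $F(\infty)=1$ and

$$F'(u)=e^{1/2}n(u-1)\{e^{u-2}-(u-1)\}\ge0 .$$

So $F\in\mathcal F$, with $F'(0)=(1+e^{-2})/\sqrt{2\pi}$.

*Proof of (9).* By Lemma 4, it suffices to find a minimax estimator with $G(r)\ge(2a/\pi)(T-C/T)$. Let

$$k(x)=\frac1\pi\int_0^T\Big(1-\frac\omega T\Big)e^{\omega^2/2}\cos(\omega x)\,d\omega,\qquad\Psi(u)=\int_{-\infty}^u\chi(x)k(x/\lambda)\,dx .$$

Then $(k*n)(x)=(1-\cos Tx)/(\pi Tx^2)$ is the Fejér kernel. It is nonnegative, has integral one, and equals $T/(2\pi)$ at zero. By (A.3),

$$\Psi'*n\ge0,\qquad(\Psi'*n)(0)=\frac{\lambda T}{2\pi},\qquad\Psi(\infty)=\int\Psi'*n\in[0,1].$$

In particular, (c) holds.

For $u\le0$, a direct bound and an integration by parts give

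$$\Big|\int_{-\infty}^u\chi(x)\cos(\omega x/\lambda)\,dx\Big|\le C\chi(u)\min(T,1/\omega).$$

Split the integral defining $k$ at $\omega=T/2$. On the upper half use $\omega^2\le T^2-T(T-\omega)$. This yields

$$|\Psi(u)|\le C\chi(u)\big(T^2e^{T^2/8}+T^{-4}e^{T^2/2}\big)\le Ca^{-1/2}T^{-3/2}\chi(u).$$

Since $\Psi'$ is even, $\Psi(u)=\Psi(\infty)-\Psi(-u)$, and so (a) holds for all $u$ with an absolute $C_0$. Finally, $|k|+|k'|\le CT^2e^{T^2/2}\le Ca^{-1/2}T^{9/2}$, which gives (b).

Lemma 3 now provides a minimax estimator with

$$G(r)\ge4a(1-C_1/T^2)\frac{\lambda T}{2\pi}\ge\frac{2a}\pi\Big(T-\frac CT\Big).$$

Hence $p-R_p^\pm(\psi)=(2a/\pi)(T+O(1/T))$, which is (9). ■

**Proof of Theorem 3.** Regard each bound minus $R_p^0$ as a function of $a\in[0,\infty]$, with value $1$ at $a=0$. We show that it tends to the stated function evaluated at $\alpha$ whenever $p\to\infty$ and $a\to\alpha\in[0,\infty]$. On a compact space, such continuous convergence implies uniform convergence.

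*The case $\alpha=0$.* All three gains tend to zero by Theorem 2, while $p-R_p^0(\psi)\to1$ by Lemma 2(iii).

*The case $\alpha=\infty$.* It suffices to treat $R_p$. Let $N=X'Z-(p-2)=rZ_1+\|Z\|^2-(p-2)$, so that $\mathrm EN^8\le C(\psi+p)^4$. With $I$ a Poisson variable of mean $\psi/2$, and $p\ge8$,

$$\mathrm E_rS^{-4}=\mathrm E\frac1{(p+2I-2)(p+2I-4)}\le\min(4/p^2,1/\psi^2).$$

By (6), conditional Jensen, and Cauchy–Schwarz,

$$R_p(\psi)-R_p^0(\psi)\le\mathrm E_r\frac{(|N|-(p-2))_+^2}{S^2}\le\frac{\mathrm E_r[N^4/S^2]}{(p-2)^2}\le C\,\frac{\psi+p}{p^2}\to0 .$$

*The case $0<\alpha<\infty$.* By Lemma 2(iii) and (6),

$$p-R_p^0(\psi)\to1+\alpha^2,\qquad R_p(\psi)-R_p^0(\psi)\to\mathrm E\,\mathrm{dist}(W+\alpha,[0,2\alpha])^2=\rho(\alpha).$$

It remains to show that the largest gains in the other two classes tend to $1+\alpha^2-\rho^\pm(\alpha)$ and $1+\alpha^2-\rho^+(\alpha)$.

For the upper bound, take minimax estimators along a subsequence on which $G(r)$ converges. Set

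$$d_p(y)=y+\alpha-\mathrm E[g(S)\mid Y=r+y].$$

For each fixed $u$, Jensen's inequality, (2), and Lemma 2(iii) give

$$\mathrm E(d_p(u+W)-u)^2\le\mathrm E_{r+u}(Z_1+\alpha-g(S))^2=1+\alpha^2-G(r+u)+o(1).$$

A further subsequence of $d_p$ converges weakly in $L^2(n(y)dy)$ to some $d$. For each $u$, the left side is a convex functional of $d_p$ and is lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous. Hence $d$ has maximum risk at most $1+\alpha^2$, and $\mathrm Ed(W)^2\le1+\alpha^2-\lim G(r)$. If $\phi\ge0$, then $d_p(y)\le y+\alpha$, and this constraint passes to the limit. The upper bound follows in both classes.

For the lower bound, take a feasible $d$, and put $\gamma(y)=y-d(y)$ and

$$\Lambda_\gamma(u)=\alpha^2+\mathrm E[2W\gamma(u+W)-\gamma(u+W)^2].$$

Feasibility means $\Lambda_\gamma\ge0$, and $\Lambda_\gamma(0)=1+\alpha^2-\mathrm Ed(W)^2$. The additional constraint for $\rho^+$ is $\gamma\ge-\alpha$.

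We first regularize $\gamma$. Feasibility bounds $\mathrm E\gamma(u+W)^2$ uniformly in $u$. The same is then true of $\mathrm E[|W|\gamma(u+W)^2]$, because $|z|n(z)\le C\{n(z-1)+n(z+1)\}$. Let $\zeta(y)=(1-|y|/M)_+$. Using $\zeta^2\le\zeta$ and $|\zeta(u+W)-\zeta(u)|\le|W|/M$, we obtain

$$\Lambda_{\zeta\gamma}\ge\zeta\Lambda_\gamma-C/M .$$

The map $\gamma\mapsto\Lambda_\gamma$ is concave and commutes with translations, and $\Lambda_0=\alpha^2$. Given $\varepsilon\in(0,1)$, choose $M$ large and convolve $(1-\varepsilon)\zeta\gamma$ with a narrow, smooth, compactly supported probability density. The result is a smooth, compactly supported $\tilde\gamma$ with

$$\Lambda_{\tilde\gamma}\ge\varepsilon\alpha^2/2,\qquad\Lambda_{\tilde\gamma}(0)\ge(1-\varepsilon)\Lambda_\gamma(0).$$

If $\gamma\ge-\alpha$, then $\tilde\gamma\ge-(1-\varepsilon)\alpha$.

Now take

$$g(s)=\frac{p-2}s+\tilde\gamma(s-r-\alpha/2).$$

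In the constrained case, $g\ge0$ for large $p$, since $(p-2)/s\to\alpha$ uniformly on the support of the second term. By (4),

$$G(t)=\mathrm E_t\big[a^2(r/S)^2+2\tilde\gamma'+2\tilde\gamma/S-\tilde\gamma^2\big],$$

where $\tilde\gamma$ and $\tilde\gamma'$ are evaluated at $S-r-\alpha/2$. For $t\ge0$ with $x=|t-r|$ beyond a fixed large constant, Lemma 2(ii) gives

$$G(t)\ge\frac{a^2}{3+2x^2}-Ce^{-x^2/32}>0 .$$

For bounded $u$, Lemma 2(iii) and Stein's identity give $G(r+u)\to\Lambda_{\tilde\gamma}(u)$ uniformly. The estimator is therefore minimax for large $p$, and $\lim G(r)\ge(1-\varepsilon)\Lambda_\gamma(0)$. Letting $\varepsilon\to0$ and optimizing over $d$ completes the proof. ■
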